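# DATA SELECTION FOR CONTINUAL LEARNING BEYOND THE BLOCK APPROXIMATION: EXACT RETENTION GAPS AND THEIR SIGN BOUNDARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prioritizing some examples of a new task changes how much of an earlier task is forgotten. In a linear teacher–student model, Zheng et al. (2026) found that feature novelty always improves retention at matched new-task loss, and that residual error improves it exactly when readout similarity exceeds half the feature similarity. Their result rests on a block approximation. It requires the latent dimension $N_s$ to be far below the input dimension $N_x$ and, for residual scoring, far below the output dimension $N_y$. We remove this approximation and obtain the high-dimensional retention gap in closed form for every ratio $N_s/N_x<1$ and every growth rate of $N_y$, under both reweighting and hard selection. Both conclusions change. Novelty increases forgetting for highly similar tasks, within a region whose boundary we determine for small $N_s/N_x$. When $N_s/N_x\to0$ and $N_y\to\infty$, the earlier residual boundary is correct if and only if $N_xN_y\gg N_s^2$. This condition is much weaker than $N_y\gg N_s$, and we give the boundary that applies when it fails.

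## 1 INTRODUCTION

A continual learner can limit forgetting by choosing which examples of the current task to emphasize. Whether a scoring rule helps depends on how the current task relates to the previous one. A theory of data selection should say when the rule helps and by how much.

Zheng et al. (2026) gave such a theory for two tasks with feature similarity $\rho_a$ and readout similarity $\rho_b$. They replace the random Gram and score matrices by matrices that are scalar on a shared block and on a task-specific block. In this block model they prove that a rule improves retention exactly when it favors the task-specific block. Novelty then helps for all nondegenerate task pairs, and residual error helps exactly when $\rho_b>\rho_a/2$.

The replacement discards two effects. Finite input dimension creates overlaps between latent directions, and finite output dimension concentrates the residual score on a small subspace. We keep both effects and compute the gap in the original random model. The block formula is a special case of the result.

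The two scores respond differently. Overlaps let familiar examples protect the old task, so novelty can be harmful when tasks are very similar. For residual scoring, the two effects multiply and produce a term of relative size $N_s^2/(N_xN_y)$. This term can reverse the predicted sign even as $N_s/N_x\to0$.

We further prove that hard selection obeys the same formulas with a different prefactor. This makes rigorous the budget dependence that Zheng et al. obtained from a Gaussian approximation.

## 2 RELATED WORK

**Continual learning theory.** Forgetting in linear regression has been analyzed in the worst case (Evron et al., 2022) and as a function of task similarity and overparameterization (Goldfarb et al., 2024). Karpel et al. (2026) and Karpel & Soudry (2026) give high-dimensional losses for regularized continual regression. The latent model with correlated features and readouts is due to Hiratani (2024). These works do not analyze sample scoring.

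**Data selection in single-task learning.** High-dimensional theories describe when easy or hard examples should be kept (Sorscher et al., 2022; Kolossov et al., 2023; Dohmatob et al., 2025). Their criterion is test error on one task.

**Data selection in continual learning.** The closest work is Zheng et al. (2026), from which we take the structured model, both scores, the retention gap, and the reweighted covariance. They also observed numerically that the block prediction is qualitatively useful below $N_y=N_s$ when the feature Gram matrix is kept isotropic. Theorem 3 supports this observation and shows where anisotropy overturns it. Sanyal et al. (2025) show that favoring low-loss examples stalls linear fine-tuning along a particular direction. Proposition 1 uses the same low-rank effect of loss-based weights.

## 3 SET-UP

**Structured teacher–student model.** Task $\mu\in\{1,2\}$ maps a latent $\boldsymbol s\sim\mathcal N(0,I_{N_s})$ to the input $A_\mu\boldsymbol s$ and target $B_\mu\boldsymbol s$. With $D=\operatorname{diag}(\rho_aI_d,0)$ and $\rho_a,\rho_b\in[0,1]$,

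$$A_2=A_1D+\tilde A(I-D^2)^{1/2},\qquad B_2=\rho_bB_1+\sqrt{1-\rho_b^2}\,\tilde B.\tag{1}$$

The entries of $A_1,\tilde A\in\mathbb R^{N_x\times N_s}$ are $\mathcal N(0,1/N_x)$, those of $B_1,\tilde B\in\mathbb R^{N_y\times N_s}$ are $\mathcal N(0,1/N_s)$, and all are independent. Our feature normalization differs from that of Zheng et al. by a scalar, which leaves the trade-off curves unchanged. We let

$$N_s\to\infty,\qquad d/N_s\to\alpha\in(0,1),\qquad N_s/N_x\to\gamma\in[0,1),$$

and write $r=\alpha\rho_a^2$, $\eta_s=1-2\rho_a\rho_b+\rho_a^2$, and $\bar\eta=\alpha\eta_s+1-\alpha$.

**Sequential learning.** The test losses are $\mathcal L_\mu=N_y^{-1}\|WA_\mu-B_\mu\|_F^2$. The student starts from $W_1=B_1A_1^\dagger$, with task-2 error matrix $\mathcal E=B_2-W_1A_2$. If the training latents have second moment $C$, the update minimizes

$$N_y^{-1}\|(\Delta WA_2-\mathcal E)C^{1/2}\|_F^2+\lambda N_y^{-1}\|\Delta W\|_F^2.\tag{2}$$

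Uniform sampling has $C=I$. We parameterize $\lambda\in(0,\infty)$ by the gain $p\in(0,1)$, where

$$\lambda=(1-p)(1-\gamma p)/p.\tag{3}$$

**Scores and retention gap.** Both scores have the form $\sigma(\boldsymbol s)=\boldsymbol s^\top M\boldsymbol s$. Novelty uses $M=\Sigma_\perp:=A_2^\top(I-A_1A_1^\dagger)A_2$. Residual error uses $M=R:=(N_s/N_y)\,\mathcal E^\top\mathcal E$, where the scalar factor does not affect sampling.

Fix the uniform-sampling gain $p$, and tune the penalty of the scored learner so that the two realized task-2 losses agree. The retention gap is

$$G=\mathcal L_1^{\rm unif}-\mathcal L_1^{\rm score}.\tag{4}$$

Thus $G>0$ means that the score helps. In the settings of Theorems 1 and 3, the matching penalty exists and is unique with probability tending to one (Lemma 2).

## 4 THEORY: SCORE-PROPORTIONAL REWEIGHTING

**The gap has a closed form.** Weighting samples in proportion to $\sigma$ gives, by the Gaussian fourth-moment formula (Zheng et al., 2026, Lemma 1),

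$$C=I+\varepsilon M,\qquad \varepsilon=2/\operatorname{tr}M.\tag{5}$$

**Theorem 1 (Exact retention gap).** *Let $\gamma\in[0,1)$. For novelty scoring and any sequence $N_y\ge1$,*

$$G=\varepsilon\,[\Gamma_{\rm nov}+o_P(1)].\tag{6}$$

*For residual scoring and $N_y\to\infty$ at any rate,*

$$G=\varepsilon\Big[\Gamma_{\rm res}+\frac{N_s}{N_y}\Gamma_{\rm out}+o_P\Big(1+\frac{N_s}{N_y}\Big)\Big].\tag{7}$$

*The three coefficients are the rational functions of $(\gamma,p,\alpha,\rho_a,\rho_b)$ given in Eq. (16).*

At $\gamma=0$ they reduce to $\Gamma_{\rm out}=0$ and

$$(\Gamma_{\rm nov},\Gamma_{\rm res})=2p^2(1-p)\,\frac{(1-\alpha)r\eta_s}{\bar\eta}\,\big(\rho_a^2,\ 1-\eta_s\big),\tag{8}$$

which is the block formula of Zheng et al.

**Novelty can increase forgetting.** The next result gives the sign over the whole task plane, apart from a thin transition strip.

**Theorem 2 (Novelty boundary).** *For each $\alpha,p\in(0,1)$ there are $\gamma_0,C_0>0$ such that, for all $0<\gamma<\gamma_0$ and $(\rho_a,\rho_b)\in[0,1]^2$,*

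$$\operatorname{sign}\Gamma_{\rm nov}=\operatorname{sign}\big(\eta_s-\gamma(1-\alpha)p(1-p)\big)\tag{9}$$

*whenever the difference on the right exceeds $C_0\gamma^{3/2}$ in absolute value.*

Novelty is therefore harmful in a neighborhood of $\rho_a=\rho_b=1$. At that point the shared directions are already fitted. Training on them acts like replay, correcting the interference caused by task-specific updates, and novelty reduces their relative weight. At $\rho_a=0$, where the block gap vanishes, novelty strictly helps.

**One dimension ratio controls the residual boundary.** When $\gamma=0$ and $N_y\ll N_s$, the product $(N_s/N_y)\Gamma_{\rm out}$ needs a finer analysis. Define $\kappa=N_s^2/(N_xN_y)$ and

$$\Psi=p\eta_s+(1-p)\bar\eta+\rho_a(\rho_a-\rho_b)\Big[(1-r)\Big(1-\frac{2\alpha\eta_s}{\bar\eta}\Big)+\alpha(1-\rho_a^2)\Big].\tag{10}$$

**Theorem 3 (Residual boundary).** *If $N_s/N_x\to0$ and $N_y\to\infty$, at any rates, then residual scoring satisfies*

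$$\frac G\varepsilon=2rp^2(1-p)\Big[\frac{(1-\alpha)\eta_s(1-\eta_s)}{\bar\eta}-\kappa\,p\,\bar\eta\,\Psi\Big]+o_P(1+\kappa).\tag{11}$$

**Corollary 1.** *Suppose also that $\kappa\to\kappa_\infty\in[0,\infty]$, and consider task pairs with $\rho_a>0$ and $\eta_s>0$. For each pair, the following hold with probability tending to one.*

1. *If $\kappa_\infty=0$ and $\rho_b\ne\rho_a/2$, then $\operatorname{sign}G=\operatorname{sign}(\rho_b-\rho_a/2)$.*
2. *If $\kappa_\infty>0$, then $G<0$ throughout a neighborhood of $\{\rho_b\le\rho_a/2\}$.*
3. *If $\kappa_\infty>2/(p(1-\alpha))$, then $G<0$ whenever $\rho_b\le\rho_a$.*

For example, take $N_x\sim N_s^{3/2}$. The block boundary is correct for $N_y\sim N_s^{2/3}$, although $N_y\ll N_s$. For $N_y\sim N_s^{1/3}$, it gives the wrong sign for all nondegenerate pairs with $\rho_a/2<\rho_b\le\rho_a$.

**With a fixed number of outputs, the effect does not vanish.** Under uniform sampling, let $E_H(p)$, $E_F(p)$, and $E_K(p)$ be the limits of $\mathcal L_1$, $\mathcal L_2$, and $\|\Delta W\|_F^2/N_y$. Eq. (15) gives them explicitly. Put $\Phi=E_F+\lambda E_K$ and $\Phi_0=\Phi(0^+)$.

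**Proposition 1 (Fixed output dimension).** *Fix $N_y\ge1$ and set $c=1+2/N_y$. At penalty $\lambda(p)$, the losses under residual reweighting converge in probability to*

$$\begin{gathered}\mathcal L_1=\theta^2E_H,\qquad \mathcal L_2=(1-\theta)^2\Phi_0+2\theta(1-\theta)\Phi+\theta^2E_F,\\ \theta=\big[1-(1-c^{-1})\Phi/\Phi_0\big]^{-1}.\end{gathered}\tag{12}$$

*Suppose $\rho_a>0$, $\eta_s>0$, and $\rho_b\le\rho_a$. For each uniform gain and all sufficiently small $\gamma>0$, this limiting curve has strictly more forgetting than the uniform curve at matched task-2 loss.*

In this limit, residual scoring multiplies the uniform update by $\theta>1$. Matching the task-2 loss then requires a larger penalty, which changes the direction of the update when $\gamma>0$.

## 5 EXTENSION TO HARD SELECTION

**The budget changes only the strength.** Hard selection keeps a fixed fraction $B\in(0,1)$ of samples, those with the highest scores. Let $\varphi$ be the standard normal density and $z_B$ its upper-$B$ quantile.

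**Theorem 4 (Hard selection).** *Theorems 1 and 3 and Corollary 1 hold for hard selection with*

$$\varepsilon=\frac{2\varphi(z_B)}{B\sqrt{2\operatorname{tr}M^2}}.\tag{13}$$

*Proposition 1 holds with $c$ equal to the mean of $\chi^2_{N_y}/N_y$ conditional on its upper-$B$ tail.*

The boundaries in Theorems 2 and 3 are thus the same at every fixed budget. Since $\varphi(z_B)/B$ increases as $B$ decreases, a tighter budget enlarges the leading gap in Eqs. (6), (7), and (11).

## 6 DISCUSSION

The value of a score depends on the model's dimensions as well as on task similarity. The block formula describes residual scoring over a much wider range than its derivation assumes, but it fails once $N_xN_y$ is comparable to $N_s^2$. Novelty remains beneficial at small aspect ratios except for highly similar tasks, where familiar examples are worth keeping.

**Limitations.** We retain the two-task Gaussian model and population training. The results are asymptotic, at fixed interior gain and fixed budget, and we report no experiments. At large $\gamma$, Eq. (16) determines the leading sign, but we do not give a simpler description of its zero set. When $N_y$ is bounded and $N_s/N_x\to0$, the residual and uniform curves have the same limit, and we do not determine the sign of their vanishing difference.

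## A DERIVATION OF THE RETENTION GAPS

Write $n=N_s$, $m=N_y$, $\gamma_n=n/N_x$, and $\tau=n^{-1}\operatorname{tr}$. Unmarked matrix norms are operator norms. Define

$$K=A_2^\top A_2,\qquad H=A_2^\top A_1A_1^\top A_2,\qquad Q=(K+\lambda)^{-1},\qquad T=A_1^\dagger A_2,$$

$$\bar R=(1-\rho_b^2)I+(T-\rho_b)^\top(T-\rho_b).$$

### A.1 The closed form

Let $\rho$ equal $\rho_a$ with probability $\alpha$ and $0$ otherwise, and let $\langle\cdot\rangle$ average over $\rho$. Set

$$\begin{gathered}
q=1-\rho^2,\quad \bar q=1-r,\quad \chi=1-\gamma p,\quad \ell=\frac1{1-\gamma pr},\quad \Lambda=\frac1{1-\gamma p^2},\quad \beta=\chi\ell,\\
v=\beta\rho-\rho_b,\quad \delta=p\langle\rho v\rangle,\quad v_1=v+\gamma\ell\delta\rho,\quad t_1=\frac{\gamma\beta}{1-\gamma}-\gamma\ell\delta,\quad t_2=\frac\gamma{1-\gamma}-t_1,\\
\hat\eta=1-\rho_b^2+v^2+\beta(t_1-\gamma\ell\delta)q,\qquad \tilde\eta=\hat\eta+(\Lambda-1)\langle\hat\eta\rangle.
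\end{gathered}$$

We use three cases, indicated by subscripts when needed:

| Case | $a$ | $b$ | $\phi$ |
|---|---|---|---|
| $H$ | $1$ | $0$ | $p\rho$ |
| $K$ | $0$ | $1$ | $0$ |
| $F$ | $0$ | $0$ | $1-p$ |

In each case put

$$z_0=a(1-\beta)+v\phi,\qquad y_0=a\big(p\rho\tilde\eta+(1-\beta)v-(\Lambda-1)\langle\hat\eta\rangle\rho\big).$$

Define a symmetric bilinear form on three symbols $k,h,g$ by $[h,g]=0$ and, in order,

$$\begin{aligned}
[k,k]&=\Lambda\big(b+\gamma\langle a-2a\rho\phi+\phi^2\rangle\big),\\
\Xi&=\langle q\phi^2\rangle+p^2\bar q[k,k],\\
[k,h]&=\ell\big(b(1-\beta)-\gamma\beta\Xi\big),\\
[h,h]&=\big(b(1-\beta)^2+\gamma\beta^2\Xi\big)/(1-\gamma),\\
Z&=\langle z_0^2\rangle+p^2\langle v^2\rangle[k,k]+2\delta[k,h]+[h,h],\\
[k,g]&=\ell\big(bt_2-\gamma t_1\Xi+\gamma\langle(a-\rho\phi)z_0\rangle-\gamma p\delta[k,k]-\gamma pr[k,h]\big),\\
[g,g]&=\big(bt_2^2+\gamma t_1^2\Xi+\gamma Z-2\gamma\delta[k,g]\big)/(1-\gamma).
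\end{aligned}\tag{14}$$

With $J_0=p\langle\tilde\eta\rangle k+\langle\rho v_1\rangle h+(1-\beta r)g$, define

$$\begin{aligned}
E={}&\big\langle\hat\eta(\phi^2+p^2[k,k])\big\rangle+(1-\beta)\Big[a(1-\beta+2\delta)+b\Big(\frac{1-\beta}{1-\gamma}+2\ell\delta\Big)\Big],\\
\nu(\rho)={}&y_0\phi+p^2\tilde\eta[k,k]+p\rho v_1[k,h]+p(1-\beta\rho^2)[k,g],\\
S={}&\langle y_0^2\rangle+p^2\langle\tilde\eta^2\rangle[k,k]+\langle v_1^2\rangle[h,h]+(1-2\beta r+\beta^2r)[g,g]\\
&+2p\langle\tilde\eta\rho v_1\rangle[k,h]+2p\langle\tilde\eta(1-\beta\rho^2)\rangle[k,g]-\gamma p[J_0,J_0].
\end{aligned}\tag{15}$$

Finally, with $\omega=\langle\nu_H\rangle/\langle\nu_K\rangle$,

$$\begin{aligned}
\Gamma_{\rm nov}&=2(1-p)(1-\gamma)\beta\Big\{\beta\langle\rho^2(\nu_H-\omega\nu_K)\rangle+p\langle q\tilde\eta\rangle\big(\omega[k,h]_K-[k,h]_H\big)\Big\},\\
\Gamma_{\rm res}&=2(1-p)(\omega S_K-S_H),\\
\Gamma_{\rm out}&=2(E_F+\lambda E_K)(\omega E_K-E_H).
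\end{aligned}\tag{16}$$

### A.2 Concentration facts

We use the standard bounds on Gaussian singular values and quadratic forms (Vershynin, 2018). With probability tending to one, the singular values of each $A_\mu$ lie in $[1-\sqrt\gamma-o(1),\,1+\sqrt\gamma+o(1)]$, and each $A_\mu^\top A_\nu$ is within $O(\sqrt{\gamma_n})$ of its mean. Hence $K,K^{-1},H,\bar R$, and $\Sigma_\perp$ have bounded norms. Also $\tau[T]\to\alpha\rho_a$ in probability, so $\tau[\bar R]\ge1-\rho_b^2+(\tau[T]-\rho_b)^2$ stays bounded away from zero.

**Lemma 1 (Averaging the readouts).** *Let $O,O'$ be bounded matrices depending only on $A_1,A_2$. Then $\|R\|=O_P(1+n/m)$, and*

$$\tau[RO]=\tau[\bar RO]+O_P(\|O\|/\sqrt{mn}),\tag{17}$$

$$\tau[RORO']=\frac nm\tau[RO]\tau[RO']+\tau[\bar RO\bar RO']+O_P(m^{-1/2}),\tag{18}$$

$$\|\mathcal EO\mathcal E^\top-\tau[\bar RO]I_m\|=O_P(\|O\|\sqrt{m/n})\qquad(m\le n).\tag{19}$$

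*Proof.* Given the features, the rows $\epsilon_i$ of $\mathcal E$ are independent $\mathcal N(0,\bar R/n)$ vectors. The norm bound follows from the Gaussian singular-value bound. The quantity $\tau[RO]$ is the average of the $\epsilon_i^\top O\epsilon_i$, each of variance $O(\|O\|^2/n)$, which gives Eq. (17). Next,

$$\tau[RORO']=m^{-2}\sum_{i,j}n(\epsilon_i^\top O\epsilon_j)(\epsilon_j^\top O'\epsilon_i).$$

The diagonal part equals $n/m$ times the sum of $\tau[RO]\tau[RO']$ and a sample covariance of size $O_P(1/n)$. The off-diagonal summands have mean $\tau[\bar RO\bar RO']$ and bounded second moments, and they are independent for disjoint index pairs. Their average has variance $O(1/m)$, which gives Eq. (18). Eq. (19) follows from the Hanson–Wright inequality and a union bound over a $1/4$-net of the unit sphere in $\mathbb R^m$. □

Both scores satisfy $\|M\|/\|M\|_F\to0$ in the setting of Theorem 1. For novelty, this follows from $\tau[\Sigma_\perp]\to(1-\gamma)\bar q>0$. For residual, use Lemma 1 and $\|R\|_F\ge\operatorname{tr}R/\sqrt{\min(m,n)}$. Reweighting therefore satisfies, in probability,

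$$C=c(M),\qquad c(0)=1,\qquad \sup_{0\le t\le\|M\|}|c'(t)/\varepsilon-1|\to0,\qquad \varepsilon\|M\|\to0.\tag{20}$$

The proofs of Theorems 1 and 3 use the sampling scheme only through Eq. (20).

### A.3 The gap to first order

For $O\in\{H,K\}$ define $\mathcal B_O(M)=\tau[RQMQOQ]$. Put $\omega_n=\mathcal B_H(I)/\mathcal B_K(I)$ and $O_\star=Q(\omega_nK-H)Q$. The denominator $\tau[RKQ^3]$ is bounded away from zero.

**Lemma 2 (Matched comparison).** *If $\Delta=C-I$ has norm $o_P(1)$, then with probability tending to one there is a unique matching penalty, and*

$$G=2\lambda\,\tau[RQ\Delta O_\star]+O(\|\Delta\|^2).\tag{21}$$

*Proof.* The minimizer of Eq. (2) is $\Delta W=\mathcal EQ_CA_2^\top$, where $Q_C=(K+\lambda C^{-1})^{-1}$. Hence

$$\mathcal L_1=\tau[RQ_CHQ_C],\qquad \mathcal L_2=\tau[F_C^\top RF_C],\qquad F_C=\lambda Q(I+\Delta KQ)^{-1}.$$

Since $\|\lambda Q\|,\|KQ\|\le1$, the scored and uniform task-2 losses differ by $O(\|\Delta\|)$ uniformly over all penalties. The uniform loss is increasing, with derivative $2\lambda\mathcal B_K(I)$. Thus a matching penalty exists, and every such penalty is within $O(\|\Delta\|)$ of $\lambda$. The scored loss also has positive derivative there, which gives uniqueness.

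At fixed penalty, the first variations of $\mathcal L_1$ and $\mathcal L_2$ are $2\lambda\mathcal B_H(\Delta)$ and $-2\lambda^2\mathcal B_K(\Delta)$. Replacing $\lambda$ by $\lambda/(1+t)$ is the same as replacing $C$ by $(1+t)C$. Matching therefore requires $t=-\mathcal B_K(\Delta)/\mathcal B_K(I)+O(\|\Delta\|^2)$. Substitution gives Eq. (21). All remainders are controlled by $|\tau[RO]|\le\tau[R]\|O\|$. □

### A.4 The limiting operator model

Assume $\gamma>0$. We use the standard Fock-space representation of limits of Gaussian matrices (Shlyakhtenko, 1996; see Benaych-Georges, 2009, for the rectangular framework). Construct real Hilbert spaces recursively so that

$$\mathcal H_s=L^2(\rho)\otimes(\mathbb R\oplus\mathcal H_x\oplus\mathcal H_x),\qquad \mathcal H_x=\mathbb Ro\oplus\mathcal H_s\oplus\mathcal H_s,$$

where $o$ is a unit vector. Write $(\cdot,\cdot)$ for the inner products, and let $e$ be the constant function $1$ in the first summand of $\mathcal H_s$.

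Let $U_1,\tilde U$ be the two inclusions of $\mathcal H_s$ into $\mathcal H_x$. Let $V_1,\tilde V$ be $\sqrt\gamma$ times the two inclusions $f\mapsto1\otimes f$ of $\mathcal H_x$ into $\mathcal H_s$. Set $U_2=U_1\rho+\tilde U\sqrt q$ and $V_2=\rho V_1+\sqrt q\,\tilde V$. For every function $\psi$ of $\rho$,

$$\begin{gathered}
U_\mu^*U_\mu=1,\qquad U_1^*U_2=\rho,\qquad U_\mu^*o=0,\\
V_\mu^*\psi V_\mu=\gamma\langle\psi\rangle,\qquad V_1^*\psi V_2=\gamma\langle\rho\psi\rangle,\qquad V_\mu^*\psi e=0.
\end{gathered}\tag{22}$$

Represent $A_\mu$ by $U_\mu+V_\mu^*$ and $D$ by $\rho$. We keep the same names for derived operators.

**Lemma 3 (Trace limits).** *Let $X$ be a fixed product of $A_\mu$, $A_\mu^\top$, $D$, $Q$, and $(A_1^\top A_1)^{-1}$. If $X$ acts on latent space, then $\tau[X]\to(e,Xe)$. If it acts on input space, then $\tau[X]\to\gamma^{-1}(o,Xo)$. Both limits are in probability.*

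*Proof.* For products without inverses, the Gaussian genus expansion states that the dimension-normalized trace has vanishing variance and converges to the sum over noncrossing pairings (see Redelmeier, 2011, for real matrices). A pairing is evaluated by removing innermost pairs. A pair $A_\mu^\top A_\nu$ gives $1$ if $\mu=\nu$ and $\rho$ otherwise. A pair $A_\mu\psi A_\nu^\top$ gives $\gamma\langle\psi\rangle$ or $\gamma\langle\rho\psi\rangle$, respectively. Expanding the operators and applying Eq. (22) gives the same sum.

Because $U_\mu$ is an isometry and $\|V_\mu\|=\sqrt\gamma$, the spectrum of $A_\mu^*A_\mu$ lies in $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Uniform polynomial approximation near this interval handles the inverses in both models. □

### A.5 Evaluating the traces

We realize the symbols $k,h,g$ as vectors in $\mathcal H_x$, with $[\cdot,\cdot]=\gamma(\cdot,\cdot)$. Each implicit definition below has a unique solution because $\|V_\mu\|<1$. We use the identities

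$$1-\beta=\gamma p\bar q\ell,\qquad 1-\beta r=\bar q\ell,\qquad p\langle\rho v_1\rangle=\ell\delta,\qquad \Lambda-1=\gamma p^2\Lambda.$$

**The regularized solve.** Put $f=aU_1e+b\gamma^{-1/2}o$, and define

$$u=\phi e+pV_2k,\qquad k=f-U_2u.$$

Eq. (22) gives $A_2u=f-\chi k$. Together with Eq. (3), this yields

$$(K+\lambda)u=A_2^*f+\chi(\phi/p-a\rho)e.$$

Thus

$$u_H=QA_2^*A_1e,\qquad u_K=\gamma^{-1/2}QA_2^*o,\qquad u_F=\lambda Qe.\tag{23}$$

The decomposition $k=(f-U_2\phi e)-pU_2V_2k$ is orthogonal, which gives the value of $[k,k]$ in Eq. (14).

**The task-1 projection.** For $w\in\mathcal H_x$ write $w^\perp=(1-U_1U_1^*)w$. The vector $\xi=(U_2-U_1\rho)u$ is orthogonal to $o$ and satisfies $\|\xi\|^2=(u,qu)=\Xi$ and $U_2^*\xi=qu$. Moreover,

$$k^\perp=f^\perp-\xi,\qquad U_1^*k=ae-\rho u,\qquad V_1^*U_1^*k=-\gamma pr\,k.$$

Put $j=f-\beta k$, so that $j^\perp=(1-\beta)f^\perp+\beta\xi$, and define $h=j^\perp-U_1V_1h$. Then $A_1^*h=0$, and

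$$A_1(U_1^*j+V_1h)=(j-h)+\beta\gamma pr\,k+\gamma h=A_2u-(1-\gamma)h.$$

Consequently $Tu=U_1^*j+V_1h$ and $\Sigma_\perp u=(1-\gamma)A_2^*h$. In particular,

$$z:=(T-\rho_b)u=z_0e+pvV_2k+V_1h.$$

The definition of $h$ gives $(1-\gamma)\|h\|^2=\|j^\perp\|^2$ and $(1-\gamma pr)(k,h)=(k^\perp,j^\perp)$. These are the stated values of $[h,h]$ and $[k,h]$. It follows that $\|z\|^2=Z$ and

$$(u,\bar Ru)=(1-\rho_b^2)\|u\|^2+Z=E.$$

By Lemma 3 and Eqs. (17) and (23), $E_H$, $E_K$, and $E_F$ are the limits of $\tau[RQHQ]$, $\tau[RQKQ]$, and $\lambda^2\tau[RQ^2]$. Hence also $\lambda\tau[RQ]\to\Phi$.

**The adjoint projection.** Put $i=\gamma\ell\delta k+\gamma h/(1-\gamma)$. It satisfies

$$(1+V_1^*U_1^*)i=\gamma\delta k+\gamma h=V_1^*z,\qquad i^\perp=t_1\xi+t_2f^\perp.$$

Define $g=i^\perp+U_1(z-V_1g)$. Substitution gives $A_1^*g=z$ and $A_1(z-V_1g-U_1^*i)=(1-\gamma)g$. Thus $g$ lies in the range of $A_1$, so $(h,g)=0$ and $T^*z=A_2^*g$. Taking inner products in the definition of $g$ gives

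$$(1-\gamma pr)(k,g)=(k^\perp,i^\perp)+(ae-\rho u,z),$$

$$(1-\gamma)\|g\|^2=\|i^\perp\|^2+Z-2\gamma\delta(k,g).$$

This completes Eq. (14). We have also obtained

$$\begin{gathered}
U_2^*k=a\rho e-u,\qquad U_2^*h=\beta qu-\rho V_1h,\qquad U_2^*g=t_1qu+\rho z-\rho V_1g,\\
\bar Ru=(1-\rho_b^2+t_1q)u+(\rho-\rho_b)z+(V_2-\rho V_1)g.
\end{gathered}\tag{24}$$

**The remaining resolvent.** Restrict now to cases $H$ and $K$. By Eq. (23), for $M\in\{\psi(D),\Sigma_\perp,\bar R\}$,

$$\tau[\bar RQMQOQ]\to\bar{\mathcal B}_O(M):=(\bar Ru_O,QMu_O).$$

Multiplying out with Eq. (22) verifies

$$K+\lambda=(1+pU_2^*V_2^*)(\chi/p+V_2V_2^*)(1+pV_2U_2).$$

The middle factor has inverse $(p/\chi)(1-pV_2V_2^*)$. Writing $\hat y=(1+pU_2^*V_2^*)^{-1}y$ and $J_y=V_2^*\hat y$, we obtain

$$(y,Qy')=\frac p\chi\big[(\hat y,\hat y')-p(J_y,J_{y'})\big].\tag{25}$$

Each row of the following table is verified by checking $V_2^*\hat y=J_y$ with Eq. (22) and $\hat y=y-pU_2^*J_y$ with Eq. (24).

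| $y$ | $\hat y$ | $J_y$ |
|---|---|---|
| $\psi u$ | $\psi u-(\Lambda-1)\langle\psi\rangle U_2^*k$ | $\gamma p\Lambda\langle\psi\rangle k$ |
| $A_2^*h$ | $\beta^2\widehat{qu}+(V_2-\beta\rho V_1)h$ | $\gamma\bar q(p\Lambda\beta^2k+\ell h)$ |
| $\bar Ru$ | $y_0e+p\tilde\eta V_2k+v_1V_1h+(V_2-\beta\rho V_1)g$ | $\gamma J_0$ |

Take $y=\bar Ru$. Eq. (22) and $[h,g]=0$ give

$$(\hat y,\psi u)=\langle\psi\nu\rangle,\qquad (\hat y,(V_2-\rho V_1)h)=p\langle q\tilde\eta\rangle[k,h].$$

Also $U_2^*k+V_2k=(1-p)u/p$. Applying Eq. (25) to the three rows therefore yields

$$\begin{aligned}
\bar{\mathcal B}(\psi)&=\frac p\chi\big(\langle\psi\nu\rangle-\gamma p(1-p)\Lambda\langle\psi\rangle\langle\nu\rangle\big),\\
\bar{\mathcal B}(\Sigma_\perp)&=(1-\gamma)\Big(\beta^2\bar{\mathcal B}(q)+\frac{p^2\beta}\chi\langle q\tilde\eta\rangle[k,h]\Big),\\
\bar{\mathcal B}(\bar R)&=\frac p\chi S.
\end{aligned}\tag{26}$$

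In particular, $\bar{\mathcal B}(1)=p\Lambda\langle\nu\rangle$. Hence $\langle\nu_K\rangle>0$ and $\omega_n\to\omega$.

*Proof of Theorem 1.* Eq. (20) and Lemma 2 give

$$G/\varepsilon=2\lambda\big(\omega_n\mathcal B_K(M)-\mathcal B_H(M)\big)+o_P(\|M\|).$$

For novelty, use Eqs. (17) and (26), with $\lambda p/\chi=1-p$ and $\langle\omega\nu_K-\nu_H\rangle=0$. This gives $\Gamma_{\rm nov}$. For residual, Eq. (18) gives

$$\mathcal B_O(R)=\bar{\mathcal B}_O(\bar R)+\frac nm\frac\Phi\lambda E_O+o_P(1+n/m),$$

which yields Eq. (7).

When $\gamma=0$, the feature traces converge to the values obtained by replacing each Gram matrix by its mean. The limits for $\gamma>0$ are within $O(\sqrt\gamma)$ of these values, so the same formulas apply by continuity. There, with $\eta=1-2\rho_b\rho+\rho^2$,

$$\nu_K=p^2\eta,\qquad \nu_H=p^2\rho^2\eta,\qquad E=\langle\nu\rangle,\qquad S=\langle\eta\nu\rangle.$$

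This gives Eq. (8). □

### A.6 Small aspect ratio and the novelty boundary

Put $\delta_0=\rho_a(\rho_a-\rho_b)$. Expanding Eq. (15) gives, up to $O(\gamma^2)$,

$$\begin{aligned}
\hat\eta&=\eta-2\gamma p\bar q\rho(\rho-\rho_b)+\gamma(1-2p\alpha\delta_0)q,\\
E_H/p^2&=\langle\rho^2\hat\eta\rangle+\gamma\big(\bar\eta(1-2rp+rp^2)+2\alpha\bar q\delta_0\big),\\
E_K/p^2&=\langle\hat\eta\rangle+\gamma\big(\bar\eta p^2+2\alpha\bar q\delta_0\big).
\end{aligned}$$

These are expansions of smooth rational functions and may be differentiated in $p$. Since $\bar{\mathcal B}_O(1)=-\tfrac12\partial_\lambda E_O$, we have $\omega=\partial_pE_H/\partial_pE_K$. Therefore

$$\partial_p\frac{E_H}{E_K}=-\frac{2\gamma r\Psi}{\bar\eta}+O(\gamma^2),\qquad \omega E_K-E_H=-\gamma rp^3\Psi+O(\gamma^2).\tag{27}$$

*Proof of Theorem 2.* Constants below depend only on $\alpha$ and $p$. Let $\mathcal D=(\nu_H-\omega\nu_K)|_{\rho=\rho_a}$. The first term in braces in Eq. (16) is $\beta r\mathcal D$. For the second, Eq. (14) gives

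$$[k,h]_K=\gamma\ell^2\Lambda\bar q\,p(1-p),\qquad -[k,h]_H\ge\gamma\ell\beta p^2\big(r(1-\rho_a^2)+\gamma\bar q^2\big).$$

**Small feature overlap.** The function $\mathcal D$ vanishes at $\rho_a=0$, by the definition of $\omega$. At $\gamma=0$ it equals $p^2(1-\alpha)\rho_a^2\eta_s/\bar\eta\ge0$. Smoothness therefore gives $\beta r\mathcal D\ge-O(\gamma\rho_a^3)$.

The expansions above give $\omega=r\eta_s/\bar\eta+\gamma(1+O(\rho_a+\gamma))$ and $\langle q\tilde\eta\rangle=1+O(\rho_a+\gamma)$. For small $\rho_a$ and $\gamma$, the second term in braces is thus at least a positive constant times $\gamma(\rho_a^2+\gamma)$. Hence there is $\rho_0\in(0,1/2)$ such that $\Gamma_{\rm nov}>0$ for $\rho_a\le\rho_0$ and small $\gamma>0$. This agrees with Eq. (9), since $\eta_s\ge1/4$ there.

**The remaining task pairs.** For $\rho_a\ge\rho_0$, Eq. (8) and smoothness give

$$\Gamma_{\rm nov}=2\alpha p^2(1-p)\frac{(1-\alpha)\rho_a^4}{\bar\eta}\big[\eta_s+\gamma L(\rho_a,\rho_b)+O(\gamma^2)\big]$$

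for a Lipschitz function $L$. To find $L(1,1)$, set $\rho_a=\rho_b=1$. At $\rho=1$ we have $q=0$, $v,v_1=O(\gamma)$, and $\hat\eta=O(\gamma^2)$. Thus $\tilde\eta(1)=\gamma p^2(1-\alpha)+O(\gamma^2)$. All brackets in case $H$ are $O(\gamma)$, so

$$\nu_H(1)=p\,y_0(1)+O(\gamma^2)=-\gamma(1-\alpha)p^3(1-p)+O(\gamma^2).$$

Each of $\omega$, $\nu_K(1)$, and $\Xi_H$ is $O(\gamma)$. All other contributions to $\Gamma_{\rm nov}$ are therefore $O(\gamma^2)$, and $L(1,1)=-(1-\alpha)p(1-p)$.

Since $\eta_s=(1-\rho_a)^2+2\rho_a(1-\rho_b)$, the distance from $(\rho_a,\rho_b)$ to $(1,1)$ is $O(\sqrt{\eta_s})$. The factor determining the sign is thus

$$\eta_s-\gamma(1-\alpha)p(1-p)+O(\gamma\sqrt{\eta_s}+\gamma^2).$$

If $\eta_s\le\gamma$, the error is $O(\gamma^{3/2})$. If $\eta_s>\gamma$, the main term is at least $3\eta_s/4$ and the error is $O(\sqrt\gamma\,\eta_s)$. Both cases give Eq. (9). □

### A.7 The residual boundary

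*Proof of Theorem 3.* Along subsequences with $n/m$ bounded, $\kappa\to0$ and Theorem 1 applies. It remains to treat $\zeta:=\sqrt{m/n}\to0$. Put

$$\Upsilon=\gamma_n+\zeta^2=(1+\kappa)m/n,\qquad \Theta=(K-I,\ H-D^2).$$

**Feature fluctuations.** Let $X,X'$ be any of the centered Gram matrices $A_\mu^\top A_\nu-\mathbb E[A_\mu^\top A_\nu]$, and let $\psi,\psi'$ be functions of $D$. The trace $\tau[\psi X]$ has mean zero and variance $O(\gamma_n/n^2)$.

The ratio $\tau[\psi X\psi'X']/\gamma_n$ is the average over $(i,j)$ of $N_x\psi_i\psi_j'X_{ij}X'_{ji}$. These variables have bounded second moments and means independent of $N_x$, and they are independent for disjoint index pairs. The ratio therefore converges to a constant that does not depend on $\gamma$.

Expand $\bar R$ and $H$ to second order in the centered Gram matrices, and apply Eq. (17). If $O$ is a product of functions of $D$ and one or two components of $\Theta$, we obtain

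$$\tau[RO]=c_O\gamma_n+O(\gamma_n^{3/2})+o_P(\Upsilon)\tag{28}$$

for a constant $c_O$. Here we used $\sqrt{\gamma_n/(mn)}\le\Upsilon/m$.

With $R$ held fixed, $\tau[RO_\star]$ is smooth in $\Theta$ and vanishes at $\Theta=0$. Its second-order expansion is a polynomial in the traces of Eq. (28), with coefficients rational in $\tau[R]$ and $\tau[RD^2]$. It therefore has the form of Eq. (28), with some constant $c_\star$. The same expansion at small fixed $\gamma>0$ gives $\omega E_K-E_H=c_\star\gamma+O(\gamma^{3/2})$. Eq. (27) identifies $c_\star$, so

$$\tau[RO_\star]=-\gamma_nrp^3\Psi+o_P(\Upsilon).\tag{29}$$

**The selected covariance.** Let $\Pi=\mathcal E^\top(\mathcal E\mathcal E^\top)^{-1}\mathcal E$. For $O$ depending only on the features, Eqs. (17) and (19) give

$$\Big\|\Pi O\Pi-\frac{\tau[RO]}{\tau[R]}\Pi\Big\|=O_P(\zeta\|O\|).\tag{30}$$

The nonzero eigenvalues of $R$ are $t_0(1+O_P(\zeta))$, where $t_0=\tau[R]\,n/m$. Put $x_0=c(t_0)-1$. By Eq. (20), $x_0=\varepsilon t_0(1+o_P(1))=o_P(1)$, and

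$$C-I=x_0(\Pi+Y)=x_0(R/t_0+Y'),\qquad \|Y\|=O_P(\zeta),\quad \|Y'\|=o_P(\zeta).\tag{31}$$

Both $Y$ and $Y'$ are supported on the range of $\Pi$.

**A sharper remainder.** Keep $R$ fixed, and let $\mathcal G(x,Y,\Theta)$ be the gap for $C=I+x(\Pi+Y)$. By the implicit function theorem and the bounds in Lemma 2, $\mathcal G$ has bounded derivatives of each fixed order on an operator-norm neighborhood of zero whose size is independent of $n$. We expand it in $(Y,\Theta)$.

- At $Y=0$ and $\Theta=0$, the penalty $(1+x)\lambda$ reproduces the uniform update. Thus $\mathcal G(x,0,0)=0$.
- At $\Theta=0$, the matched value of $\mathcal EQ_C$ changes, to first order in $Y$, by a scalar multiple of $\mathcal E(Y-\tau[RY]/\tau[R])$. The term linear in $Y$ is therefore a smooth function of $x$ times $\tau\big[RY(D^2-\tau[RD^2]/\tau[R])\big]$. This trace is $O_P(\zeta^2)$ by Eq. (30).
- The term linear in $\Theta$ is a finite combination, with coefficients smooth in $x$, of traces of $R$ times products of $\Pi$, $D^2$, and one component $\Theta_i$. Since $R=\Pi R\Pi$, each contains a factor $\Pi\psi\Theta_i\psi'\Pi$. By Eqs. (28) and (30), its norm is $O_P(\Upsilon+\zeta\sqrt{\gamma_n})=O_P(\Upsilon)$.
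- The remainder is $O(\|Y\|^2+\|\Theta\|^2)=O_P(\Upsilon)$.

The same bounds hold after differentiating twice in $x$, so $\partial_x^2\mathcal G=O_P(\Upsilon)$ uniformly near $x=0$. Lemma 2 gives the derivative at $x=0$. Hence

$$G=2\lambda x_0\,\tau[RQ(R/t_0+Y')O_\star]+O_P(x_0^2\Upsilon).$$

**Assembling the gap.** Apply Eq. (30) to $QKQ$ and $QHQ$, and use Eq. (29). This gives $\|\Pi O_\star\Pi\|=O_P(\Upsilon+\zeta)$, so $Y'$ contributes $o_P(x_0\Upsilon)$. Since $x_0\Upsilon=O_P(\varepsilon(1+\kappa))$, Eq. (18) yields

$$G/\varepsilon=2\lambda\tau[\bar RQ\bar RO_\star]+2\frac nm\,\lambda\tau[RQ]\,\tau[RO_\star]+o_P(1+\kappa).$$

The first term converges to $\Gamma_{\rm res}$ in Eq. (8), and $\lambda\tau[RQ]\to(1-p)\bar\eta$. Substituting Eq. (29) proves Eq. (11). □

*Proof of Corollary 1.* Part 1 follows from $1-\eta_s=\rho_a(2\rho_b-\rho_a)$.

For $\rho_b\le\rho_a$, we have $0\le2\delta_0=\eta_s-(1-\rho_a^2)\le\eta_s\le2$. The square bracket in Eq. (10) exceeds $-1$, because $\alpha\eta_s<\bar\eta$. Thus, for $\eta_s>0$,

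$$\Psi>\min(\eta_s,1)-\eta_s/2\ge0.\tag{32}$$

Part 2 follows from Eq. (11) and continuity. For part 3, only $\eta_s<1$ remains. There the positive term in the bracket of Eq. (11) is at most $\eta_s$, while the subtracted term is at least $\kappa p(1-\alpha)\eta_s/2$. □

### A.8 Fixed output dimension

*Proof of Proposition 1.* Eq. (19) gives $\mathcal E\mathcal E^\top\to\Phi_0I_m$ and $\lambda\mathcal EQ\mathcal E^\top\to\Phi I_m$. Hence $C=I+(c-1)\Pi+o_P(1)$ in operator norm. The resolvent identity gives

$$\mathcal EQ_C=\mathcal EQ+\lambda(1-c^{-1})\mathcal EQ\Pi Q_C+o_P(1)=\mathcal EQ+(1-c^{-1})\frac\Phi{\Phi_0}\mathcal EQ_C+o_P(1).$$

Thus $\mathcal EQ_C=\theta\mathcal EQ+o_P(1)$. Eq. (12) follows from $I-\theta QK=(1-\theta)I+\theta\lambda Q$.

Now fix a uniform gain $p$, and let $p'$ be any gain at which the limiting scored curve matches its task-2 loss. At $\gamma=0$, the matching equation is $cp'/(1+(c-1)p')=p$, whose unique solution lies in $(0,p)$. The loss curves converge uniformly as $\gamma\to0$. For small $\gamma$, every matching $p'$ therefore lies in a fixed compact subset of $(0,p)$.

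The uniform update minimizes Eq. (2) with $C=I$, so it has the smallest norm among updates with the same task-2 loss. Passing to the limit in the objective gives $\theta(p')^2E_K(p')\ge E_K(p)$. By Eqs. (27) and (32), $E_H/E_K$ is strictly decreasing on $[p',p]$ for small $\gamma>0$. Therefore

$$\theta(p')^2E_H(p')\ge\frac{E_H(p')}{E_K(p')}E_K(p)>E_H(p).\qquad\square$$

## B THE COVARIANCE UNDER HARD SELECTION

**Lemma 4 (Selected covariance).** *Let $M\succeq0$ satisfy $\|M\|/\|M\|_F\to0$. At fixed $B\in(0,1)$, hard selection satisfies Eq. (20), with $\varepsilon$ given by Eq. (13).*

*Proof.* In an eigenbasis of $M$, write $\sigma=\sum_i\mu_is_i^2$, and let $\sigma_B$ be the cutoff. Sign symmetry makes $C$ diagonal in this basis. Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. With an independent $Y\sim\chi_2^2$, we therefore have exactly

$$C_{ii}=c(\mu_i),\qquad c(t)=B^{-1}\Pr(\sigma+tY>\sigma_B).\tag{33}$$

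Thus $c(0)=1$ and $c'(t)=B^{-1}\mathbb E[Yf_\sigma(\sigma_B-tY)]$, where $f_\sigma$ is the density of the score.

Let $\varsigma=\sqrt{2\operatorname{tr}M^2}$ and $a_i=\mu_i/\varsigma$. Then $\sum_ia_i^2=1/2$ and $\max_ia_i\to0$, so $(\sigma-\operatorname{tr}M)/\varsigma$ converges in law to a standard normal. Once $\max_ia_i^2\le1/8$, concavity of the logarithm bounds the modulus of its characteristic function at $w$ by

$$\prod_i(1+4a_i^2w^2)^{-1/4}\le(1+w^2/2)^{-1}.$$

Fourier inversion and dominated convergence show that its density converges uniformly to $\varphi$. The standardized cutoff converges to $z_B$. Since $\varphi$ is Lipschitz, $\mathbb EY=2$, and $\|M\|/\varsigma\to0$, we obtain $B\varsigma c'(t)\to2\varphi(z_B)$ uniformly on $[0,\|M\|]$. Finally, $\varepsilon\|M\|=O(\|M\|/\|M\|_F)\to0$. □

*Proof of Theorem 4.* Appendix A.2 verifies the hypothesis of Lemma 4 in probability. Eq. (20) follows, so the proofs of Theorems 1 and 3 and Corollary 1 apply unchanged.

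For fixed $m$, the ratios of the $m$ nonzero eigenvalues of $R$ tend to one. By continuity in Eq. (33), $C=I+(c-1)\Pi+o_P(1)$, where $c>1$ is the stated conditional mean of $\chi_m^2/m$. This is the only property of $C$ used in Appendix A.8. □
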